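# Identification and estimation in the functional convolution model with errors in the covariate

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous étudions le modèle $Y=\theta*X+\epsilon$ lorsque seule la version bruitée $W=X+U$ de la covariable est observée. Les courbes $X,U,\epsilon$ sont indépendantes, centrées, de carré intégrable et de lois inconnues. Sous une condition de support déjà nécessaire sans erreur de mesure, $\theta\ne0$ est identifiable à une constante positive près. Nous donnons un estimateur convergent de $\theta/\|\theta\|$, puis les vitesses minimax pour des courbes gaussiennes à support compact, sous des bornes spectrales polynomiales.

**Mots-clés.** Données fonctionnelles ; Modèle de convolution ; Erreurs de mesure ; Vitesse minimax.

**Abstract.** We study the Functional Convolution Model (FCVM) $Y=\theta*X+\epsilon$ when the covariate is seen only through $W=X+U$. The curves $X,U,\epsilon$ are independent and centred, with finite second moments and unknown laws. There are no replicates and no instruments. We prove that $\theta\neq0$ is nevertheless identified up to one positive constant, on the half-line or on a bounded window, under a support condition on $X$ that is needed even without measurement error. A ridge estimator recovers $\theta/\|\theta\|$ consistently. With several covariates on the half-line, the same holds for an open and dense set of input covariances. For one covariate and compactly supported Gaussian curves with power-law spectral bounds, we find the minimax rates for $\theta/\|\theta\|$ over smoothness classes. The rate is polynomial when the Fourier transform of $\theta$ has a polynomial lower bound, and logarithmic when no lower bound is imposed.

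**Keywords.** Functional data; Convolution model; Errors in variables; Identifiability; Minimax rate.

## 1 Introduction

Regression between curves is often used to learn how a response depends on the past of an exposure. The Functional Convolution Model (FCVM) summarizes this dependence in one function $\theta$. In practice the exposure is recorded by a sensor, whose error is itself a curve with unknown dynamics. We therefore consider

$$Y(t)=\int_0^t\theta(u)X(t-u)\,du+\epsilon(t),\qquad W(t)=X(t)+U(t),\tag{1}$$

where only an i.i.d. sample $(W_i,Y_i)_{i\le n}$ is observed.

For $U=0$, Manrique et al. [n.d.] estimate $\beta=\mathcal F\theta$ by ridge regression at each frequency and prove consistency. See also Manrique et al. [2018] for rates and Hooker [2013] for identifiability. When $U\ne0$, their estimator converges pointwise to $\beta f/(f+f_U)$, where $f$ and $f_U$ are the energy spectra of $X$ and $U$. The attenuation depends on the frequency, so it distorts the shape of $\theta$.

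The usual corrections need side information. Tekwe et al. [2019] use an instrument, and Chen et al. [2022] use serial dependence between curves. Chakraborty and Panaretos [2017] assume an analytic covariate of finite rank and a banded error covariance. For stationary signals, Anderson and Deistler [1984] and Anderson [1985] describe the causal filters compatible with the observed spectra, and find a one-parameter family in special cases. These are the closest antecedents of our identification result. Shalvi and Weinstein [1996] exploit a nonstationary input, but with stationary noise.

Our starting point is that the cross-covariance of $Y$ and $\theta*W$ is symmetric, whatever the laws of the errors. We show that this symmetry determines $\theta$ up to a constant, with no condition on the rank or smoothness of $X$, on the zeros of $\beta$, or on the error covariances. For curves of finite energy, the only remaining ambiguity is therefore the scalar one known from simple regression (Frisch [1934], Reiersøl [1950]).

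The symmetry equation is related to the cross-relation of blind identification (Xu et al. [1995]). Our second estimator passes information between neighbouring frequencies, as Knox and Thompson [1974] do for phases in speckle imaging.

Section 2 defines the estimators. Section 3 states the results on identification and consistency, which need second moments and a non-degenerate input, and the minimax rates, which concern Gaussian curves with compact support. Section 4 contains the proofs.

## 2 Model and Estimators

### 2.1 Notations

The window $I$ is $[0,T]$ or $[0,\infty)$. The $L^2$ norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\Sigma_Z$ is the covariance operator of $Z$. We allow $q$ covariates: then $X,U,\theta$ take values in $\mathbb R^q$ and $\theta*X=\sum_j\theta_j*X_j$. Convolutions are restricted to $I$. We put

$$S:=\theta*X,\qquad (g\wedge h)(t,t'):=g(t)h(t')-h(t)g(t').$$

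The Fourier transform is $\mathcal Fg(\xi)=\int g(t)e^{-i\xi t}dt$, and $\beta,\mathcal X,\mathcal W,\mathcal Y$ are the transforms of $\theta,X,W,Y$. We write $\langle\xi\rangle=1+|\xi|$ and $\|g\|_{H^{-a}}^2=\int|\mathcal Fg|^2\langle\xi\rangle^{-2a}d\xi$.

The loss is $\mathcal L(g,\theta)=\big\|g/\|g\|-\theta/\|\theta\|\big\|^2$, with $0/0=0$. It satisfies

$$\min_{c\in\mathbb R}\frac{\|g-c\theta\|^2}{\|g\|^2}\le\mathcal L(g,\theta)\le 4\inf_{c>0}\frac{\|g-c\theta\|^2}{\|c\theta\|^2}.\tag{2}$$

Finally, $\operatorname{cor}(Z,Z')$ is the supremum of the correlations between non-degenerate variables $\langle Z,\varphi\rangle$ and $\langle Z',\psi\rangle$.

### 2.2 General Hypotheses

The following hypotheses hold throughout.

(HA1) $X,U,\epsilon$ are independent centred real random functions on $I$.

(HA2) $\theta\in L^2(I)$ and $\theta\ne0$.

(HA3) $\|X\|_{L^1},\|X\|,\|U\|_{L^1},\|U\|$ and $\|\epsilon\|$ have finite second moments.

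The **identified set** $\mathcal I$ consists of the $\theta'$ for which some $(\theta',X',U',\epsilon')$ satisfying (HA1)–(HA3) gives the same law of $(W,Y)$. For $h\in L^2(I;\mathbb R^q)$, define

$$Ah:=\mathbb E[Y\wedge(h*W)]=\mathbb E[S\wedge(h*X)],\qquad \ell(h):=\mathbb E\langle Y,h*W\rangle=\mathbb E\langle S,h*X\rangle .$$

Both maps are bounded, by Young's inequality, and depend only on the law of $(W,Y)$. Since $A\theta=0$ in every model, $\mathcal I\subset\ker A$.

### 2.3 Symmetry Ridge Estimator (SRE)

Let $A_n,\ell_n$ be the empirical versions of $A,\ell$. For $\lambda_n>0$, put

$$P_n:=\Big(\mathrm{Id}+\frac n{\lambda_n}A_n^*A_n\Big)^{-1}.$$

Fix an orthonormal basis $(e_j)_{j\ge1}$ of $L^2(I;\mathbb R^q)$, and let $j_n$ maximize $\|P_ne_j\|/j$. The **SRE** is $\tilde\theta_n:=\pm P_ne_{j_n}$, with the sign chosen so that $\ell_n(\tilde\theta_n)\ge0$.

### 2.4 Chained Fourier Deconvolution Estimator (CFDE)

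Here $q=1$, $I=[0,\infty)$, and the curves have compact support. Let

$$K(\xi,\eta)=\mathbb E[\mathcal X(\xi)\overline{\mathcal X(\eta)}],\qquad f(\xi)=K(\xi,\xi),\qquad G(\xi,\eta)=\mathbb E[\mathcal Y(\xi)\overline{\mathcal W(\eta)}].$$

We have $G(\xi,\eta)=\beta(\xi)K(\xi,\eta)$ and $|K(\xi,\eta)|=|K(\eta,\xi)|$. Hence, whenever the denominator is not zero,

$$Q(\xi,\eta):=\frac{|G(\eta,\eta)\,G(\xi,\eta)|}{|G(\xi,\xi)\,G(\eta,\xi)|}=\frac{f(\eta)}{f(\xi)}.\tag{3}$$

Ratios of the spectrum of the unobserved input can thus be read from the cross-spectrum.

Split the sample into two halves, and let $\tilde G,\hat G$ be the two empirical versions of $G$. Define $\hat Q$ from $\hat G$ as in (3), with value $1$ if the denominator vanishes. For $\delta>0$ and $j\geq0$, let the pivot $\xi_j$ be the smallest maximizer of $|\tilde G(\xi,\xi)|$ on $J_j=[j\delta,(j+1)\delta]$. For $k\delta\le\xi<(k+1)\delta$, put

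$$\hat f(\xi):=\hat Q(\xi_0,\xi_1)\cdots\hat Q(\xi_{k-1},\xi_k)\,\hat Q(\xi_k,\xi),\qquad
\hat\beta_n(\xi):=\frac{\hat G(\xi,\xi)\,\mathbf 1_{\xi\le N}}{\max\{\hat f(\xi),\,\delta\langle\xi\rangle^{-2\nu}\}}.$$

Here $N\ge1$ is a cut-off, and $\nu$ is the exponent in (B2) below. Set $\hat\beta_n(-\xi)=\overline{\hat\beta_n(\xi)}$. The **CFDE** is $\hat\theta_n:=\mathcal F^{-1}\hat\beta_n$.

## 3 Identifiability, Consistency and Rates

### 3.1 Identifiability

**Theorem 1** *Let $q=1$ and assume*

*(A1) $\mathbb E\int_0^aX^2>0$ for every $a\in(0,T]$ if $I=[0,T]$, and for some $a>0$ if $I=[0,\infty)$.*

*Then the following hold.*

*(i) $\ker A=\mathbb R\theta$, and $\mathcal I\subset\{c\theta:c>0\}$.*

*(ii) If $S$ is not Gaussian, then $\mathcal I=\{\theta\}$.*

*(iii) If $X,U,\epsilon$ are Gaussian, then $\mathcal I=\{c\theta:\ \operatorname{cor}(W,S)^2\le c\le\operatorname{cor}(Y,S)^{-2}\}$.*

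**Hypothesis** (A1) is necessary even when $U=0$. If $X$ vanishes on $[0,a]$, the values of $\theta$ on $[T-a,T]$ have no effect on $Y$.

**Theorem 2** *Let $q\ge2$ and $I=[0,\infty)$.*

*(i) Fix $\theta$. Among the covariance operators $\Sigma_X$ allowed by (HA3), there is an open and dense set, for the trace norm, on which $\ker A=\mathbb R\theta$ and $\mathcal I\subset\{c\theta:c>0\}$.*

*(ii) Assume*

*(A2) there is no $h\ne0$ in $L^2(I;\mathbb R^q)$ such that the curve $h*X$ is uncorrelated with the curve $Y$.*

*Then $\dim\ker A\le q(q+1)/2$. For some Gaussian models satisfying (A2), $\mathcal I$ contains a non-empty open subset of a space of this dimension.*

**Hypothesis** (A2) says that every filtered combination of the covariates is linked to the response. In both parts, the errors on different covariates may be correlated in any way.

### 3.2 Consistency of the SRE

**Theorem 3** *Suppose that $\ker A=\mathbb R\theta$, as in Theorem 1 or Theorem 2(i). If $\lambda_n\to\infty$ and $\lambda_n/n\to0$, then $\mathcal L(\tilde\theta_n,\theta)\to0$ in probability.*

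### 3.3 Minimax rates

Let $q=1$ and $I=[0,\infty)$. Fix $s>0$, $M\ge1$ and $\frac12<\mu,\rho\le\nu$, and put $d:=2\nu-\mu-\rho\ge0$. Let $\mathcal P$ be the class of models satisfying the following hypotheses.

(B1) $X,U,\epsilon$ are Gaussian. The functions $X,\theta$ vanish outside $[0,1]$, and $U,\epsilon$ vanish outside $[0,2]$.

(B2) For all $\xi$, $f(\xi)\ge M^{-1}\langle\xi\rangle^{-2\nu}$. For all $g\in L^2(\mathbb R)$,
$$\operatorname{Var}\langle X,g\rangle\le M\|g\|^2_{H^{-\nu}},\quad \operatorname{Var}\langle U,g\rangle\le M\|g\|^2_{H^{-\mu}},\quad \operatorname{Var}\langle\epsilon,g\rangle\le M\|g\|^2_{H^{-\rho}}.$$

(B3) $\|\theta\|\ge1/M$, and $\int_{|\xi|\ge x}|\beta|^2\le M\langle x\rangle^{-2s}$ for all $x\ge0$.

For $r\ge s+\frac12$, let $\mathcal P_r\subset\mathcal P$ be defined by the further condition

(B4) $|\beta(\xi)|\ge M^{-1}\langle\xi\rangle^{-r}$ for all $\xi$.

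The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the parameters of the class and on $\delta$. The cost of reaching frequency $\xi$ from frequency $0$ is measured by

$$R(\xi):=\sum_{0\le j\le\xi/\delta}\frac{\langle j\delta\rangle^{2d}}{b_j^2},\qquad b_j:=\max_{J_j}|\beta| .$$

**Theorem 4** *There is $\delta_0>0$, depending only on $M,\nu,\mu,\rho$, such that for $\delta\le\delta_0$, $n\ge2$ and every model in $\mathcal P$,*

$$\mathbb E\,\mathcal L(\hat\theta_n,\theta)\lesssim\frac{N^{2d+1}}n+N^{-2s}+\int_0^N|\beta(\xi)|^2\min\Big\{1,\frac{R(\xi)}n\Big\}d\xi .\tag{4}$$

**Theorem 5** *Let $M$ be large enough, depending on the exponents. As $n\to\infty$, with the infimum taken over all estimators,*

$$\inf_{\hat\theta}\sup_{\mathcal P_r}\mathbb E\,\mathcal L(\hat\theta,\theta)\asymp n^{-2s/(2r+2d+1)},\qquad
\inf_{\hat\theta}\sup_{\mathcal P}\mathbb E\,\mathcal L(\hat\theta,\theta)\asymp(\log n)^{-2s}.$$

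*The CFDE with fixed $\delta\le\delta_0$ and $N=n^{1/(2s+2d+1)}$ attains the first rate for every $r\ge s+\frac12$, without knowing $r$.*

If $f$ were known, dividing $\hat G(\xi,\xi)$ by $f(\xi)$ would leave only the first two terms of (4). This gives the rate $n^{-2s/(2s+2d+1)}$ on all of $\mathcal P$. Theorem 5 shows the exact price of not knowing $f$. Even in the best case $r=s+\frac12$, the denominator of the exponent increases by one.

**Hypothesis** (B2) holds for Brownian bridges on $[0,1]$, with $\nu=\mu=\rho=1$ and $d=0$. **Hypotheses** (B3) and (B4) hold for $\theta(t)=e^{-t}\mathbf 1_{[0,1]}(t)$, with $s=\frac12$ and $r=1$. The minimax rate over the corresponding class is $n^{-1/3}$.

## 4 Proofs

### 4.1 Proof of Theorem 1

We use the convolution theorem of Titchmarsh [1926]. Let $g_1,g_2\in L^1[0,T]$ with $g_1*g_2=0$ a.e. on $[0,T]$. If $g_2$ is not a.e. zero on $[0,a]$, then $g_1=0$ a.e. on $[0,T-a]$.

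**Lemma 1** *Let $q=1$ and assume (A1). Let $g,\tilde g\in L^2(I;\mathbb C)$ satisfy*
$$\mathbb E\big[(g*X)(t)\overline{(g*X)(t')}\big]=\mathbb E\big[(\tilde g*X)(t)\overline{(\tilde g*X)(t')}\big]\quad\text{a.e. on }I^2 .$$
*Then $\tilde g=vg$ for a constant $v$ with $|v|=1$.*

*Proof.* Let $H_0$ be the closed complex span, in $L^2(\mathbb P)$, of the variables $\int X\varphi$ with $\varphi\in L^2(I)$. It is separable, and $X$ is an element of $L^2(I;H_0)$. By assumption,
$$\int(g*X)\varphi\ \longmapsto\ \int(\tilde g*X)\varphi\qquad(\varphi\in L^2\text{ with compact support})$$
is a well-defined isometry between two subspaces of $H_0$. In $H=H_0\oplus l^2(\mathbb N)$, both subspaces have infinite-dimensional orthogonal complements. So the isometry extends to a unitary operator $V$ of $H$.

By the spectral theorem, we may identify $H$ with $L^2(\Omega',m)$, for a finite measure $m$, so that $V$ is multiplication by a function $v(\omega)$ of modulus one. Then $X$ becomes a function $x_\omega(t)$ in $L^2(dt\otimes m)$, and $g*X$ becomes $g*x_\omega$. Using a countable dense set of $\varphi$, we obtain
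$$(\tilde g-v(\omega)g)*x_\omega=0\quad\text{on }I,\qquad\text{for }m\text{-a.e. }\omega .$$

If $I=[0,\infty)$, choose such an $\omega$ with $x_\omega\ne0$, and apply Titchmarsh's theorem with $T\to\infty$.

If $I=[0,T]$, then for each $a>0$ hypothesis (A1) provides such an $\omega$ with $x_\omega\not\equiv0$ on $[0,a]$. Hence $\tilde g=v_ag$ on $[0,T-a]$, with $|v_a|=1$. Let $a\to0$ along a sequence for which $v_a$ converges. ∎

*Proof of (i).* Let $Ah=0$ and $g=\theta+ih$. The covariance function of $g*X$ has imaginary part $-Ah=0$, so it equals that of $\bar g*X$. Lemma 1 gives $\bar g=w^2g$ with $|w|=1$. Then $wg$ is real, that is, $(\operatorname{Im}w)\theta+(\operatorname{Re}w)h=0$. Since $\theta\ne0$, this forces $h\in\mathbb R\theta$.

In particular $A\neq0$, so $\mathbb E\|S\|^2>0$. If $\theta'=c\theta\in\mathcal I$, then $c\ne0$ and
$$c\,\mathbb E\|S\|^2=\ell(\theta')=\mathbb E\|\theta'*X'\|^2\ge0.$$
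Thus $c>0$. This last argument applies for any $q$, as soon as $\ker A=\mathbb R\theta$.

*Proof of (ii).* We follow Reiersøl's argument. Suppose $c\theta\in\mathcal I$ with $c\ne1$, and fix $\varphi$. Let $\Psi$ and $\Psi_1$ be the logarithms, near $0$, of the characteristic functions of $\langle S,\varphi\rangle$ and $\langle\theta*X',\varphi\rangle$.

Compute the log-characteristic function of $(\langle\theta*W,\varphi\rangle,\langle Y,\varphi\rangle)$ at $(a,b)$ in both models, and apply $\partial_a\partial_b$. The error terms disappear, leaving
$$\Psi''(a+b)=c\,\Psi_1''(a+cb).$$
The arguments $a+b$ and $a+cb$ vary independently, so $\Psi''$ is constant near $0$. Then $\langle S,\varphi\rangle$ has Gaussian moments and is Gaussian. As $\varphi$ is arbitrary, $S$ is Gaussian.

*Proof of (iii).* Let $\theta'=c\theta\in\mathcal I$ and $S'=\theta'*X'$. The cross-covariance of $Y$ and $\theta'*W$ equals both $\Sigma_{S'}$ and $c\Sigma_S$. Hence $c\Sigma_S\le\Sigma_Y$. This is equivalent to $c\le\operatorname{cor}(Y,S)^{-2}$, because $\operatorname{cor}(Y,S)^2=\sup_\varphi\operatorname{Var}\langle S,\varphi\rangle/\operatorname{Var}\langle Y,\varphi\rangle$. Moreover,
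$$\operatorname{Cov}(\langle W,\varphi\rangle,\langle S,\psi\rangle)^2=\operatorname{Cov}(\langle X',\varphi\rangle,\langle S',\psi\rangle)^2\le c\operatorname{Var}\langle W,\varphi\rangle\operatorname{Var}\langle S,\psi\rangle ,$$
which gives $c\ge\operatorname{cor}(W,S)^2$.

Conversely, take $c$ in the stated interval. The curve $X_0=\mathbb E[X|S]=\mathbb E[W|S]$ is Gaussian, with $\theta*X_0=S$ and $\Sigma_{X_0}\le\operatorname{cor}(W,S)^2\Sigma_W$. Put $X'=c^{-1/2}X_0$. Take independent Gaussian errors with covariances
$$\Sigma_{U'}=\Sigma_W-\Sigma_{X'}\ge0,\qquad \Sigma_{\epsilon'}=\Sigma_Y-c\Sigma_S\ge0.$$
With $\theta'=c\theta$, this reproduces the covariance of $(W,Y)$, and hence its law. The pointwise variance of $U'$ is at most that of $W$, so Minkowski's inequality gives $\mathbb E\|U'\|_{L^1}^2\le\frac\pi2(\mathbb E\|W\|_{L^1})^2$. Thus (HA3) holds. ∎

### 4.2 Proof of Theorem 2

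Write $\check g(z)=\int_0^\infty g(t)e^{-zt}dt$ for $z>0$. The function $\gamma(z,w)=\mathbb E[\check S(z)\check X(w)]\in\mathbb R^q$ is real-analytic. The equation $Ah=0$ reads
$$\gamma(z,w)\cdot\check h(w)=\gamma(w,z)\cdot\check h(z)\qquad(z,w>0).\tag{5}$$
Put $\Phi(z_1,\dots,z_q;w)=\det(\gamma(z_1,w),\dots,\gamma(z_q,w))$. By (5) and analyticity, we have the following fact.

(∗) If $\Phi(z_1,\dots,z_q;\cdot)\not\equiv0$, then $h\in\ker A$ is determined by $\check h(z_1),\dots,\check h(z_q)$.

*Proof of (i).* Let $m=2q+1$. Choose distinct $z_1,\dots,z_m$ with $v_j:=\check\theta(z_j)\ne0$. Let $\Lambda$ be the symmetric matrix with blocks $\Lambda_{ij}=\mathbb E[\check X(z_i)\check X(z_j)^\top]$. By (5), the vectors $y_j=\check h(z_j)$ solve
$$v_i^\top\Lambda_{ij}\,y_j=y_i^\top\Lambda_{ij}\,v_j\qquad(i\ne j).\tag{6}$$

We first exhibit a symmetric matrix for which (6) has rank $mq-1$. Put $v_{j,1}=v_j$, and let $v_{j,2},\dots,v_{j,q}$ be a basis of $v_j^\perp$. With indices modulo $m$, set
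$$\Lambda_{j-k,j}=v_{j-k}\,v_{j,k}^\top\qquad(1\le k\le q).$$
Each unordered pair of distinct indices occurs exactly once, so this extends to a symmetric matrix. The equations with $k\ge2$ force $y_j=c_jv_j$, and those with $k=1$ force $c_j=c_{j-1}$. For the same matrix, the vectors $\Lambda_{q+1,i}v_i=|v_i|^2v_{q+1,q+1-i}$, $i\le q$, form a basis.

Let $\Pi(\Lambda)$ be the product of $\det(\Lambda_{q+1,i}v_i)_{i\le q}$ and a minor of (6) of order $mq-1$ that is non-zero at this matrix. Then $\Pi$ is a non-zero homogeneous polynomial. For the matrix $\Lambda$ of an input $X$, the first factor is $\Phi(z_1,\dots,z_q;z_{q+1})$. So $\Pi(\Lambda)\ne0$ implies $\ker A=\mathbb R\theta$, by (∗). This condition on $\Sigma_X$ is open.

For density, choose a positive definite $\tilde\Lambda$ with $\Pi(\tilde\Lambda)\ne0$. The functions $e^{-z_jt}$ are linearly independent, so $\tilde\Lambda$ is the matrix of a Gaussian curve $\tilde X$ whose coordinates lie in their span. Take $\tilde X$ independent of $X$. The input $X+\tau\tilde X$ has matrix $\Lambda+\tau^2\tilde\Lambda$, at which $\Pi$ vanishes for only finitely many $\tau$.

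*Proof of (ii).* Let $k$ be the maximum over $w$ of the dimension of $\operatorname{span}\{\gamma(z,w):z>0\}$. By (A2), $k\ge1$.

Suppose $k<q$. Choose $z_1,\dots,z_k$ and $k+1$ coordinates such that the $k\times(k+1)$ matrix with rows $\gamma(z_i,w)$ has rank $k$ for some $w$. Its signed maximal minors, completed by zeros, form a vector function of $w$ that is not identically zero. This vector is orthogonal to every $\gamma(z,w)$, because all minors of order $k+1$ vanish.

Each $\gamma(z_i,\cdot)$ is the transform of $\mathbb E[\check S(z_i)X]\in L^1\cap L^2$. So the vector is $\check h(w)$ for some $h\ne0$ in $L^1\cap L^2$. Then $h*X$ is uncorrelated with $Y$, contradicting (A2). Hence $k=q$ and $\Phi\not\equiv0$.

By analyticity, for almost every $(z_1,\dots,z_q)$, fact (∗) applies and, for each $j$, the vectors $\gamma(z_i,z_j)$, $i<j$, are independent. Given $\check h(z_1),\dots,\check h(z_{j-1})$, equation (5) then imposes $j-1$ independent conditions on $\check h(z_j)$. Therefore
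$$\dim\ker A\le\sum_{j=1}^q(q-j+1)=q(q+1)/2.$$

For sharpness, let the coordinates of $X$ and $U$ be i.i.d. non-zero Gaussian curves, let $\epsilon$ be an independent copy of $S$, and let $\theta_1,\dots,\theta_q$ be linearly independent. Then $\gamma(z,w)$ is $\check\theta(z)$ times a non-zero scalar analytic function, so (A2) holds.

For any symmetric matrix $B$ with spectrum in $(\frac12,2)$, put $\theta'=B\theta$ and $X'=B^{-1/2}X$. The cross-covariance of signal and input is unchanged. Also $\Sigma_{X'}\le2\Sigma_X=\Sigma_W$ and $\Sigma_{\theta'*X'}\le2\Sigma_S=\Sigma_Y$. Adding Gaussian errors as in Section 4.1 shows that $B\theta\in\mathcal I$. ∎

### 4.3 Proof of Theorem 3

Since $S\wedge S=0$,
$$Y\wedge(\theta*W)=S\wedge(\theta*U)+\epsilon\wedge(\theta*W).$$
Each term has two independent, centred, square-integrable factors. Hence $\mathbb E\|A_n\theta\|^2=O(1/n)$. The law of large numbers in $L^2$ also gives $A_n^*v\to A^*v$ for each $v$, and $\|\ell_n-\ell\|\to0$, almost surely.

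Let $P$ be the orthogonal projection on $\mathbb R\theta$. Fix $g$ and put $g_n=P_ng$. This vector minimizes $\frac n{\lambda_n}\|A_nh\|^2+\|h-g\|^2$. Comparing with $h=Pg$ and using $\lambda_n\to\infty$, we get
$$\frac n{\lambda_n}\|A_ng_n\|^2+\|g_n-g\|^2\le\|g-Pg\|^2+o_{\mathbb P}(1).\tag{7}$$
Since $\lambda_n/n\to0$, it follows that $A_ng_n\to0$ in probability. As $\|g_n\|\le\|g\|$,
$$\langle g_n,A^*v\rangle=\langle A_ng_n,v\rangle+\langle g_n,(A^*-A_n^*)v\rangle\to0 .$$
The range of $A^*$ is dense in $\theta^\perp$, so $\langle g_n,g-Pg\rangle\to0$. Expanding $\|g_n-g\|^2$ around $Pg$ in (7) now gives $g_n\to Pg$ in probability.

Because $\|P_n\|\le1$, we deduce that $\sup_j\|(P_n-P)e_j\|/j\to0$ in probability. So the distance from $P_ne_{j_n}/j_n$ to $\mathbb R\theta$ tends to $0$, while its norm tends to $\max_j\|Pe_j\|/j>0$. Finally $\ell(\theta)=\mathbb E\|S\|^2>0$, so the sign is correct with probability tending to one. ∎

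### 4.4 Proof of Theorem 4

Put $Z=\hat G-G$.

**Lemma 2** *Consider a model in $\mathcal P$. Let $(x_j)$ and $(y_j)$ be finite real sequences, each with at most $m$ terms in any unit interval, and let $a_j\in\mathbb C$. For a constant $C_0=C_0(M,\nu,\mu,\rho)$,*
$$\mathbb E\Big|\sum a_j\langle x_j\rangle^\nu\mathcal X(x_j)\Big|^2\le C_0m\sum|a_j|^2 .\tag{8}$$
*The same holds with $(\mathcal W,\mu)$ or $(\mathcal Y,\rho)$ in place of $(\mathcal X,\nu)$, and for the first derivatives of these three transforms. Moreover,*
$$\mathbb E\Big|\sum a_j\langle x_j\rangle^\rho\langle y_j\rangle^\mu Z(x_j,y_j)\Big|^2\lesssim\frac{m^2}n\sum|a_j|^2.\tag{9}$$

*Proof.* Take a smooth compactly supported $\chi$ equal to $1$ on $[0,2]$. The sum in (8) is $\int Xg$, with $g(t)=\chi(t)\sum a_j\langle x_j\rangle^\nu e^{-ix_jt}$. The inequality $\langle x\rangle\le\langle\eta\rangle\langle\eta+x\rangle$ gives
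$$|\mathcal Fg(\eta)|\langle\eta\rangle^{-\nu}\le C\sum|a_j|\langle\eta+x_j\rangle^{-2}.$$
By Cauchy–Schwarz, $\|g\|^2_{H^{-\nu}}\le Cm\sum|a_j|^2$, and (8) follows from (B2).

For derivatives, replace $\chi(t)$ by $-it\chi(t)$. The curves $W$ and $Y$ satisfy variance bounds as in (B2), with exponents $\mu$ and $\rho$, because $\mu,\rho\le\nu$ and $\sup|\beta|\le\|\theta\|\le\sqrt M$.

For (9), write the vectors $(\langle x_j\rangle^\rho\mathcal Y(x_j))_j$ and $(\langle y_j\rangle^\mu\overline{\mathcal W(y_j)})_j$ as $B_1\zeta$ and $B_2\zeta$, where $\zeta$ is a real standard Gaussian vector. By (8), $\|B_i\|_{op}^2\le C_0m$. One observation contributes the quadratic form $\zeta^\top B_1^\top\operatorname{diag}(a)B_2\zeta$. Its variance is at most $2\|B_1^\top\operatorname{diag}(a)B_2\|_{HS}^2\le2C_0^2m^2\sum|a_j|^2$. ∎

*Step 1: neighbouring frequencies are correlated.* By (8), both $f(\xi)$ and $\mathbb E|\mathcal X'(\xi)|^2$ are at most $C_0\langle\xi\rangle^{-2\nu}$. For $|\xi-\eta|\le2\delta\le1$, Cauchy–Schwarz gives
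$$|K(\xi,\eta)-f(\xi)|\le2^{\nu+1}C_0\,\delta\,\langle\xi\rangle^{-2\nu}.$$
Take $\delta_0=\min\{\frac12,(2^{\nu+2}MC_0)^{-1}\}$. Then
$$|G(\xi,\eta)|\ge(2M)^{-1}|\beta(\xi)|\langle\xi\rangle^{-2\nu}\qquad\text{for }|\xi-\eta|\le2\delta.\tag{10}$$
Also $f(\xi_0)\asymp1$, and $f_*:=f/f(\xi_0)$ satisfies $\delta\le f_*(\xi)\langle\xi\rangle^{2\nu}\lesssim1$.

*Step 2: the pivots.* Fix $\xi\in[k\delta,(k+1)\delta)$ with $\xi\le N$ and $\beta(\xi)\ne0$. The last condition excludes only a discrete set, since $\beta$ is entire.

Use $\sup_{J_j}|F|^2\lesssim\int_{J_j}(|F|^2+|F'|^2)$, the bounds (8) and Gaussian fourth moments. This gives
$$\mathbb E\sup_{\eta\in J_j}|(\tilde G-G)(\eta,\eta)|^2\lesssim n^{-1}\langle j\delta\rangle^{-2\mu-2\rho}.$$
Let $E$ be the event that, for all $j\le k$,
$$\sup_{\eta\in J_j}|(\tilde G-G)(\eta,\eta)|\le\tfrac14\max_{\eta\in J_j}|G(\eta,\eta)|.$$
Markov's inequality gives $\mathbb P(E^c)\lesssim R(\xi)/n$. On $E$ we have $|G(\xi_j,\xi_j)|\ge\frac12\max_{J_j}|G(\eta,\eta)|$, and so $|\beta(\xi_j)|\gtrsim b_j$ for all $j\le k$.

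*Step 3: the chain.* Condition on the first half of the sample, and suppose that $E$ holds. The product $\hat f(\xi)$ uses $4(k+1)$ values of $\hat G$. Let $\varepsilon_l$ be the corresponding relative errors $Z/G$.

Each pivot occurs at most four times as a first argument, and $\xi$ occurs twice. By (9) and (10), for any fixed signs, the conditional expectations satisfy
$$\mathbb E\Big|\sum\pm\varepsilon_l\Big|^2+\mathbb E\sum|\varepsilon_l|^2\lesssim V:=\frac1n\Big(R(\xi)+\frac{\langle\xi\rangle^{2d}}{|\beta(\xi)|^2}\Big).$$

Let $\varrho=\log(\hat f(\xi)/f_*(\xi))$. When $\sum|\varepsilon_l|^2\le\frac14$, identity (3) gives $\varrho=\sum\pm\log|1+\varepsilon_l|$, and so
$$|\varrho|\le\Big|\sum\pm\varepsilon_l\Big|+\sum|\varepsilon_l|^2.$$
The complementary event has conditional probability $\lesssim V$. Together with Step 2, this yields, unconditionally,
$$\mathbb E\min\{1,\varrho^2\}\lesssim\min\{1,V\}.$$

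*Step 4: conclusion.* Let $\hat f_+$ be the denominator of $\hat\beta_n$. By Step 1, $f_*/\hat f_+\lesssim1$ and $|\log(f_*/\hat f_+)|\le|\varrho|$. Hence $|f_*/\hat f_+-1|\lesssim\min\{1,|\varrho|\}$. Now
$$\hat\beta_n(\xi)-f(\xi_0)\beta(\xi)=\frac{Z(\xi,\xi)}{\hat f_+(\xi)}+f(\xi_0)\beta(\xi)\Big(\frac{f_*(\xi)}{\hat f_+(\xi)}-1\Big).$$
The mean square of this quantity is $\lesssim\langle\xi\rangle^{2d}/n+|\beta(\xi)|^2\min\{1,R(\xi)/n\}$. Integrate over $[0,N]$, bound the remaining frequencies by (B3), and apply (2) with $c=f(\xi_0)$. ∎

### 4.5 Proof of Theorem 5: upper bounds

*The class $\mathcal P_r$.* Here $R(\xi)\lesssim\langle\xi\rangle^{2r+2d+1}$, and this exponent exceeds $2s$. Put $N_*=n^{1/(2r+2d+1)}$. Summing (B3) over dyadic blocks bounds the integral in (4) by a constant times $N_*^{-2s}$. With $N=n^{1/(2s+2d+1)}$, the other two terms are smaller.

*The class $\mathcal P$.* Let $\mathcal H$ be the set of functions supported in $[0,1]$ that satisfy (B3). It is symmetric and compact in $L^2$. Let $\bar\theta$ be a measurable minimizer of $\|A_nh\|$ over $\mathcal H$, with $\ell_n(\bar\theta)\ge0$.

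Let $\zeta_n$ be the $L^2$ error of the empirical cross-covariance function of $Y$ and $W$. Since $\mu,\rho>\frac12$, (8) and Gaussianity give
$$\mathbb E\zeta_n^2+\mathbb E\|\ell_n-\ell\|^2\lesssim1/n.$$
On $\mathcal H$ we have $\|(A_n-A)h\|\lesssim\zeta_n$. As $A\theta=0$, it follows that $\|A\bar\theta\|\lesssim\zeta_n$.

The function $A\bar\theta$ is the two-dimensional convolution of the covariance function of $X$ with $\theta\wedge\bar\theta$. Let $\mathcal K$ and $F$ be the Fourier transforms of these two functions. They are entire on $\mathbb C^2$, and $\mathcal K(0)=f(0)\ge1/M$. By compact support, for $x\ge1$ and $|\mathbf z|\le2x$,
$$|\mathcal K(\mathbf z)|\le e^{Cx},\qquad|\mathcal K(\mathbf z)F(\mathbf z)|\le\zeta_ne^{Cx}.$$

We divide as in Malgrange [1956]. Fix $|\mathbf z|\le x$. The function $w\mapsto\log|F(w\mathbf z)|$ is subharmonic, and the Poisson kernel of the disc $|w|<2$ at $w=1$ is at most $3$. With $dw$ the normalized arc length,
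$$\log|F(\mathbf z)|\le\log\zeta_n+3\int_{|w|=2}\log\frac{e^{Cx}}{|\mathcal K(w\mathbf z)|}\,dw\le\log\zeta_n+3\log(Me^{Cx}).$$
The first inequality uses that the integrand is non-negative. The second uses the subharmonicity of $\log|\mathcal K|$.

Plancherel's identity and (B3) now give
$$\|\theta\wedge\bar\theta\|^2\lesssim\zeta_n^2e^{C'x}+x^{-2s}.$$
Take $x=(\log n)/(2C')$. Since $\min_\pm\mathcal L(\pm\bar\theta,\theta)\le\|\theta\wedge\bar\theta\|^2/(\|\theta\|\|\bar\theta\|)^2$, this minimum has expectation $\lesssim(\log n)^{-2s}$.

Finally, $\|\ell\|\lesssim1$, and $\ell(\theta)=\frac1{2\pi}\int|\beta|^2f\gtrsim1$ by (B2) and (B3). A wrong sign therefore requires $\min_\pm\mathcal L(\pm\bar\theta,\theta)+\|\ell_n-\ell\|^2\gtrsim1$. By Markov's inequality, this has probability $\lesssim(\log n)^{-2s}$. ∎

### 4.6 Proof of Theorem 5: lower bounds

For $a>\frac12$, let $\Xi_a$ be the centred stationary Gaussian process on $\mathbb R$ with $\operatorname{Var}\langle\Xi_a,g\rangle=\|g\|_{H^{-a}}^2$. Recall that multiplication by a smooth compactly supported function is bounded on $H^{-a}$.

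**Lemma 3** *For $a=0,1$, let $\theta_a$ and the centred Gaussian curve $X_a$ be supported in $[\frac18,\frac78]$. Suppose they satisfy (B3) and the conditions on $X$ in (B2), with a fixed constant. For $M$ large enough, they can be completed into two models of $\mathcal P$ whose Kullback–Leibler divergence, for one observation, is at most a constant times*
$$\Delta^2:=\iint|\beta_1(\xi)K_1(\xi,\eta)-\beta_0(\xi)K_0(\xi,\eta)|^2\langle\xi\rangle^{2\rho}\langle\eta\rangle^{2\mu}d\xi\,d\eta .$$

*Proof.* Take $\chi\in C_c^\infty(0,2)$ equal to $1$ on $[\frac18,\frac{15}8]$. In model $a$, put
$$U=X'_{1-a}+\chi\Xi_\mu,\qquad\epsilon=\theta_{1-a}*X''_{1-a}+\chi\Xi_\rho .$$
Primes denote copies, and all terms are independent. These errors satisfy (B1) and (B2).

The pair $(W,Y)$ equals $\chi$ times the pair obtained by omitting $\chi$ in these formulas. So it suffices to bound the divergence for the latter pair. Its covariance, as a form on $H^{-\mu}\oplus H^{-\rho}$, is given by an operator $\Sigma_a\ge\mathrm{Id}$. The diagonal blocks do not depend on $a$, so $\|\Sigma_1-\Sigma_0\|_{HS}^2\lesssim\Delta^2$.

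On every finite-dimensional projection, the sum of the two divergences is
$$\tfrac12\operatorname{tr}\big[\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_1^{-1}(\Sigma_1-\Sigma_0)\big]\le\tfrac12\|\Sigma_1-\Sigma_0\|^2_{HS}.$$
Passing to the limit proves the lemma. ∎

Suppose $\Delta^2\lesssim1/n$. Then the divergence between the two samples is bounded, so every test between them has an error probability bounded away from zero (Tsybakov [2009, Theorem 2.2]). The minimax risk is therefore $\gtrsim\mathcal L(\theta_1,\theta_0)$.

Both constructions below use the same ingredients. Let $X^\circ=\varphi\,\Xi_\nu$, with $0\ne\varphi\in C_c^\infty(\frac14,\frac34)$. Then
$$K^\circ(\xi,\eta)=\int\mathcal F\varphi(\xi-x)\overline{\mathcal F\varphi(\eta-x)}\langle x\rangle^{-2\nu}dx.$$
Hence $K^\circ(\xi,\xi)\asymp\langle\xi\rangle^{-2\nu}$ and, for every $l$,
$$|K^\circ(\xi,\eta)|\langle\xi\rangle^\rho\langle\eta\rangle^\mu\le C_l\langle\xi\rangle^{-d}\langle\xi-\eta\rangle^{-l}.\tag{11}$$

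Call a real even function *admissible* if it is the Fourier transform of a finite signed measure on $[-\frac1{16},\frac1{16}]$. For admissible $u$, the operator $u(D)g=\mathcal F^{-1}(u\,\mathcal Fg)$ enlarges supports by at most $\frac1{16}$. Constants are admissible. So is the convolution of an integrable admissible function with a real even integrable function.

Fix an admissible Schwartz probability density $\kappa$ that is positive on $[-1,1]$. For example, normalize $|\mathcal F\psi|^2$ for a smooth even bump $\psi\ge0$ on $[-\frac1{32},\frac1{32}]$.

*The class $\mathcal P_r$.* Let $N=n^{1/(2r+2d+1)}$ and $p_0(\xi)=\min\{1,(|\xi|/N-2)_+\}$. The function $u=1+p_0*\kappa$ is admissible, and $1\le u\le2$. Put
$$\beta_0(\xi)=e^{-i\xi/2}\Big[(\langle\cdot\rangle^{-r}*\kappa)(\xi)+N^{-s}\kappa(\xi-5N)+N^{-s}\kappa(\xi+5N)\Big],$$
$$\beta_1=u^2\beta_0,\qquad X_0=u(D)X^\circ,\qquad X_1=X^\circ .$$
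The kernels are real, and all supports lie in $[\frac18,\frac78]$. We have $\langle\cdot\rangle^{-r}*\kappa\asymp\langle\cdot\rangle^{-r}$ and $r\ge s+\frac12$. So (B3), (B4) and the conditions on $X$ in (B2) hold uniformly in $N$.

The difference of the cross-spectra is
$$\beta_0(\xi)\,u(\xi)\,\big(u(\xi)-u(\eta)\big)K^\circ(\xi,\eta).$$
Let $\omega(\xi)=1+\operatorname{dist}(|\xi|,[2N,3N])$. For every $k$ we have $|u'|\le C_kN^{-1}\omega^{-k}$, and hence
$$|u(\xi)-u(\eta)|\le C_kN^{-1}\omega(\xi)^{-k}\langle\xi-\eta\rangle^{k+1}.$$
On $N\le|\xi|\le4N$ we have $|\beta_0|\lesssim N^{-r}$, and elsewhere $\omega\ge N$. Taking $k$ large and using (11),
$$\Delta^2\lesssim N^{-2}\int|\beta_0|^2\langle\xi\rangle^{-2d}\omega^{-2k}d\xi\lesssim N^{-2r-2d-1}=1/n .$$

The ratio $\beta_1/\beta_0$ tends uniformly to $1$ on $[-1,1]$ and to $4$ on $[5N-1,5N+1]$. On both intervals, $|\beta_0|\gtrsim N^{-s}$. By (2), $\mathcal L(\theta_1,\theta_0)\gtrsim N^{-2s}$, which is the first rate.

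*The class $\mathcal P$.* Let $m=\lceil\log n\rceil$, $N=64m$, and
$$\sigma(\xi)=\Big(\frac{\sin(\xi/(32m))}{\xi/(32m)}\Big)^{2m}.$$
This function is admissible, takes values in $[0,1]$, and exceeds $\frac12$ on $[-1,1]$. It also satisfies $\sigma(\xi)\le4^{-m}(N/|\xi|)^{2m}$, so $\int_{|\xi|>N}\sigma\lesssim4^{-m}$.

The function $p=(\mathbf 1_{|\cdot|>2N}*\sigma)/\int\sigma$ is therefore admissible, with $p\lesssim4^{-m}$ on $|\xi|\le N$ and $1-p\lesssim4^{-m}$ on $|\xi|\ge3N$. Put
$$\beta_L(\xi)=e^{-i\xi/2}(\kappa\sigma)(\xi),\qquad\beta_H(\xi)=N^{-s}e^{-i\xi/2}\big[(\kappa\sigma)(\xi-4N)+(\kappa\sigma)(\xi+4N)\big].$$
Then $\|p\beta_L\|+\|(1-p)\beta_H\|\lesssim4^{-m}$. With $\tilde X^\circ$ an independent copy of $X^\circ$, define for $a=0,1$
$$\beta_a=\beta_L+2^a\beta_H,\qquad X_a=(1-p)(D)X^\circ+2^{-a/2}p(D)\tilde X^\circ .$$
The hypotheses of Lemma 3 hold uniformly in $m$. For the lower bound on $f$, note that $(1-p)^2+p^2/2\ge\frac13$.

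The difference of the cross-spectra is
$$\Big[\beta_H(\xi)(1-p(\xi))(1-p(\eta))-\tfrac12\beta_L(\xi)p(\xi)p(\eta)\Big]K^\circ(\xi,\eta).$$
By (11), $\Delta^2\lesssim16^{-m}\le1/n$.

The ratio $\beta_1/\beta_0$ tends uniformly to $1$ on $[-1,1]$ and to $2$ on $[4N-1,4N+1]$. On both intervals, $|\beta_0|\gtrsim N^{-s}$. Hence $\mathcal L(\theta_1,\theta_0)\gtrsim N^{-2s}\asymp(\log n)^{-2s}$. ∎

## 5 Conclusions

For one covariate satisfying (A1), independent measurement error of unknown law leaves only the scale of $\theta$ in doubt. The sign of the effect at each lag, the delay of the response and the relative weight of different lags all remain identified. On the half-line, the same is true for several covariates with a generic covariance.

In the Gaussian classes of Section 3.3, the cost is a slower rate. The scale has to be carried from low to high frequencies, and this is difficult across bands where $\beta$ is small.

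Our rates concern a single covariate and completely observed curves. The lower bounds are worst-case over the input law, so particular inputs may allow faster estimation. We have not determined the rates on a truncated window or with several covariates, and we report no simulations.

## References

Anderson, B. D. O. (1985). Identification of scalar errors-in-variables models with dynamics. *Automatica* 21, 709–716.

Anderson, B. D. O. and Deistler, M. (1984). Identifiability in dynamic errors-in-variables models. *Journal of Time Series Analysis* 5, 1–13.

Chakraborty, A. and Panaretos, V. M. (2017). Regression with genuinely functional errors-in-covariates. arXiv:1712.04290.

Chen, C., Guo, S. and Qiao, X. (2022). Functional linear regression: dependence and error contamination. *Journal of Business & Economic Statistics* 40, 444–457.

Frisch, R. (1934). *Statistical Confluence Analysis by Means of Complete Regression Systems*. University of Oslo.

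Hooker, G. (2013). On the identifiability of the functional convolution model. arXiv:1309.2178.

Knox, K. T. and Thompson, B. J. (1974). Recovery of images from atmospherically degraded short-exposure photographs. *The Astrophysical Journal* 193, L45–L48.

Malgrange, B. (1956). Existence et approximation des solutions des équations aux dérivées partielles et des équations de convolution. *Annales de l'Institut Fourier* 6, 271–355.

Manrique, T., Crambes, C. and Hilgert, N. (n.d.). Estimation in functional convolution model. Conference paper.

Manrique, T., Crambes, C. and Hilgert, N. (2018). Ridge regression for the functional concurrent model. *Electronic Journal of Statistics* 12, 985–1018.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18, 375–389.

Shalvi, O. and Weinstein, E. (1996). System identification using nonstationary signals. *IEEE Transactions on Signal Processing* 44, 2055–2063.

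Tekwe, C. D. et al. (2019). Instrumental variable approach to estimating the scalar-on-function regression model with measurement error with application to energy expenditure assessment in childhood obesity. *Statistics in Medicine* 38, 3764–3781.

Titchmarsh, E. C. (1926). The zeros of certain integral functions. *Proceedings of the London Mathematical Society* (2) 25, 283–302.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification. *IEEE Transactions on Signal Processing* 43, 2982–2993.
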